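\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Alg}{\textup{\texttt{Alg}}}
\newcommand{\TF}{\mathrm{TF}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Constant-Depth Transformers as Game Players:\\ In-context Equilibrium Learning from Few Unaugmented Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi, Yang, Yang and Shen (2024) proved that two separately pre-trained transformers can learn a Nash equilibrium of a zero-sum Markov game in context. Their theorem uses depth linear in the context length, assumes a module for exact division, and needs action labels at states that were not visited. To reach accuracy $\varepsilon$, their bounds call for order $\varepsilon^{-12}$ pre-training games. We obtain the same in-context rate with constant depth, two attention heads and width $O(A)$, where $A$ bounds the number of actions per player. No division assumption and no extra labels are needed. With episodes of length $H$, $\tilde O(HA^2/\varepsilon)$ pre-training games suffice, and the dependence on $H/\varepsilon$ is optimal for a guarantee that covers all likelihood maximizers. The result extends to coarse correlated equilibria of general-sum games. The construction rests on an adversarial bandit algorithm that has near-optimal regret and never refers to its earlier action probabilities.
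\end{abstract}

\section{Introduction}
A transformer trained on the histories of a reinforcement learning algorithm can go on to learn in a new environment with its weights frozen \citep{laskin,lee}. \citet{lin} analyzed this phenomenon for a single agent. \citet{shi} carried the theory over to two-player zero-sum Markov games, under the name \emph{in-context game-playing} (ICGP).

Their main result (Theorem 3.5) treats the decentralized setting. Each player pre-trains her own transformer on $N$ runs of V-learning \citep{jin}. The two transformers then play a new game, with $S$ states and $A$ and $B$ actions, for $G$ episodes of length $H$. With $T=GH$ and a covering number $\cN_\Theta$, the expected Nash equilibrium (NE) gap of the output is at most of order
\begin{equation}\label{eq:old}
\sqrt{\frac{H^5S(A\vee B)\log(SABT)}{G}}+THS\sqrt{\frac{\log(TS\cN_\Theta/\delta)}{N}}.
\end{equation}
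To our knowledge, this remains the best guarantee for decentralized ICGP. The first term is the rate of V-learning. The second is the price of replacing V-learning by a trained model, and it grows quickly with the context. Besides the explicit factor $T$, the construction has order $T$ layers, so the bound on $\log\cN_\Theta$ is cubic in $G$. The proof also needs a demonstrated action at \emph{every} state at every time. \citet[Appendix B.3]{shi} ask whether this augmentation is necessary, and whether other game forms can be handled.

We keep the first term of \eqref{eq:old} and replace the second by $\tilde O(H(A\vee B)^2/N)$, in which $S$ and $G$ appear only inside a logarithm. Table~\ref{tab} compares the two results. The contributions are as follows.

$\bullet$ \emph{Augmentation is unnecessary, and the pre-training rate is $1/N$.} We identify a property of the realized trajectory that certifies equilibrium for whichever algorithms produced it. This gives a pre-training error of order $H\log(\cN_\Theta/\delta)/N$ from ordinary trajectories. The bound also holds for V-learning with its own output rule, which is the setting of \eqref{eq:old}.

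$\bullet$ \emph{Constant depth suffices.} V-learning computes each policy from earlier policies and each value from earlier values. We design a context algorithm with the same rate that needs neither recursion inside a forward pass. A transformer with $O(1)$ layers and $O(A^2)$ parameters realizes it exactly.

$\bullet$ \emph{The order $H/N$ cannot be improved} for arbitrary likelihood maximizers, whatever the size of the transformer and the length of the context.

$\bullet$ \emph{General-sum games are covered.} With any number of players, the same transformers learn a coarse correlated equilibrium, and the players' pre-training errors add.

\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
\toprule
 & \citet{shi} & Theorem~\ref{thm:main}\\
\midrule
Action labels per step & one at each of the $S$ states & the action played\\
Exact division module & assumed & not needed\\
Layers & $O(GH)$ & $O(1)$\\
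Heads & $O(HS(S+A))$ & $2$\\
Token dimension; hidden width & $O(HSA)$; $O(G+A)$ & $O(A)$; $O(A)$\\
Episodes $G$ for gap $\varepsilon$ & $H^5SA/\varepsilon^2$ & $H^5SA/\varepsilon^2$\\
Pre-training games $N$ for gap $\varepsilon$ & $H^{32}S^8A^6/\varepsilon^{12}$ & $HA^2/\varepsilon$\\
\bottomrule
\end{tabular}
\caption{Comparison for $A\ge B$ and small $\varepsilon$, omitting logarithms and the size of the division module. The last entry for \citet{shi} combines \eqref{eq:old} with their covering bound, whose leading term is $G^3H^3SA$.}
\label{tab}
\end{table}

\section{A Theoretical Framework for In-Context Game Playing}
\subsection{The Basic Setup of Environments}
We use the model of \citet{shi}. A game $M$ has states $[S]$, action sets $[A]$ and $[B]$ with $A,B\ge2$, transitions $\mathbb T^h(\cdot|s,a,b)$, and deterministic rewards $r^h(s,a,b)\in[0,1]$ for $h\in[H]$. The max-player receives the reward and the min-player pays it. Games are drawn from an arbitrary prior $\Lambda$. Each is played for $G$ episodes from a fixed state $s^1$.

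Time $t=(g-1)H+h$ is identified with the pair $(g,h)$. The trajectory is $D=(s^t,a^t,b^t,r^t)_{t\le T}$. Up to time $t$, the max-player sees only $D_+^t=(s^\tau,a^\tau,r^\tau)_{\tau\le t}$, and the min-player sees only $D_-^t=(s^\tau,b^\tau,r^\tau)_{\tau\le t}$.

We call a pair $(h,s)$ a \emph{cell}. Let $n^{g,h}(s)$ be the number of visits to it before episode $g$. When the cell is understood, $g_i$ is the episode of its $i$-th visit.

\subsection{Game-playing Algorithms and Output Policies}
A decentralized algorithm $\Alg=(\Alg_+,\Alg_-)$ draws $a^t$ and $b^t$ independently from
\[
\mu^t=\Alg_+(\cdot|D_+^{t-1},s^t),\qquad \nu^t=\Alg_-(\cdot|D_-^{t-1},s^t).
\]
We write $\PP^{\Alg}_\Lambda$ for the law of $(M,D)$. The final policies come from the output rule of V-learning, in which we allow general weights.

\begin{definition}[Averaging Scheme and Output Rule]\label{def:scheme}
An averaging scheme is an integer $n_\star\in[1,2H^2]$ together with probability vectors $\alpha_n=(\alpha_{n,i})_{i\le n}$, $n\ge n_\star$, such that for all $i$ and $n$,
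\[
\sum\nolimits_{n\ge i\vee n_\star}\alpha_{n,i}\le1+7/H,\qquad \|\alpha_n\|_2^2\le16H/n.
\]
The output policy $\hat\mu$ starts with a uniform index $g\in[G]$. At step $h$ in state $s$, it sets $n=n^{g,h}(s)$. If $n<n_\star$, it plays uniformly for the rest of the episode. Otherwise it draws $i\sim\alpha_n$, resets $g$ to $g_i$, and samples an action from $\mu^{g,h}$. The policy $\hat\nu$ is defined likewise. The joint policy $\hat\pi$ runs both with shared indices.
\end{definition}

Let $V^{\pi}$ be the expected total reward of $\pi$ in one episode of $M$. Put $V^{\dagger,\nu}=\sup_\mu V^{\mu,\nu}$ and $V^{\mu,\dagger}=\inf_\nu V^{\mu,\nu}$, where responses may depend on the history. The quantity to be minimized is
\[
\gap=V^{\dagger,\hat\nu}-V^{\hat\mu,\dagger}\in[0,H].
\]

\subsection{The Transformer Architecture}
The architecture is that of \citet{shi}, including the clipping in their covering analysis. A layer maps tokens $\mathbf h_1,\mathbf h_2,\ldots\in\mathbb R^d$ first by masked attention and then by an MLP:
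\[
\mathbf h_i\mapsto\mathbf h_i+\sum_{m=1}^{M_{\rm a}}\frac1i\sum_{j\le i}\big((\mathbf Q_m\mathbf h_i)^\top\mathbf K_m\mathbf h_j\big)_+\mathbf V_m\mathbf h_j,
\qquad
\mathbf h_i\mapsto\mathbf h_i+\mathbf W_2\,\sigma(\mathbf W_1\mathbf h_i).
\]
Here $x_+=\max\{x,0\}$, and in each layer $\sigma$ is either ReLU or softmax. Tokens are projected onto the Euclidean ball of radius $R$ at the input and after each layer. A \emph{transformer class} $\Theta$ consists of all networks $\TF_\theta$ with dimension $d$, $L$ layers, $M_{\rm a}$ heads, hidden widths at most $d'$ and radius $R$, such that in every layer
\[
\max\nolimits_m\{\|\mathbf Q_m\|,\|\mathbf K_m\|\}+\sum\nolimits_m\|\mathbf V_m\|+\|\mathbf W_1\|+\|\mathbf W_2\|\le F
\]
in operator norm. We take $F,R\ge1$.

\textbf{Other Notations.} The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $\tilde O(\cdot)$ also hides logarithms. We set $\iota=\log(8(A+B)ST^2)$. Statements made for the max-player apply to the min-player with $B$ in place of $A$ and $1-r$ in place of $r$.

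\section{Decentralized Learning}
We first show that pre-training on ordinary trajectories preserves a certificate of equilibrium. We then give a context algorithm that produces this certificate and has a constant-depth realization. The ICGP guarantee follows from the two.

\subsection{Supervised Pre-training Results}
\subsubsection{Basic Setups}\label{sec:setup}
\textbf{Training Dataset.} A decentralized context algorithm $\Alg_0$ is run on $N$ independent games from $\Lambda$, giving $D_1,\ldots,D_N$. Each player keeps her own observations and nothing else.

\textbf{Algorithm Induced by Transformers.} Token $2t-1$, a \emph{state token}, holds the integer $s^t$. Token $2t$, an \emph{action token}, holds the one-hot vector $e_{a^t}$ and the centered reward $r^t-\frac12$. These items occupy separate coordinates. Token $i$ also holds its step $h$, its parity, $i$ and $1$. All other coordinates are zero. To obtain $\Alg_{\theta_+}(\cdot|D_+^{t-1},s^t)$, we read $A$ fixed, initially zero coordinates of the last output token and project them onto the simplex.\footnote{\citet{shi} encode states as one-hot vectors. The integer $s^t$ is a linear function of that vector, so our construction also works with one-hot states, in dimension $O(S+A)$.}

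\textbf{Training Scheme.} The max-player takes any
\[
\hat\theta_+\in\arg\max_{\theta\in\Theta_+}\sum\nolimits_{i\le N}\sum\nolimits_{t\le T}\log\Alg_\theta(a_i^t|D_{+,i}^{t-1},s_i^t),
\]
and the min-player does the same over $\Theta_-$. We write $\PP_0$ and $\PP_{\hat\theta}$ for the laws of $(M,D)$ under $\Alg_0$ and under the trained pair.

\subsubsection{Theoretical Guarantees}
Let $\cN_+$ be the size of the smallest subset of $\Theta_+$ that approximates every $\Alg_\theta$, $\theta\in\Theta_+$, to within $\rho=1/(2ATN^2)$, uniformly over histories and actions. Define $\cN_-$ likewise, and put $\cN_\Theta=\cN_+\cN_-$. \citet{shi} cover log-probabilities, which is a stronger requirement at a given radius. Our radius is smaller than theirs, which affects only a logarithm for transformers (Appendix~\ref{app:cover}).

\begin{theorem}[Pre-training Guarantee]\label{thm:pre}
Suppose that $\Theta_+$ and $\Theta_-$ realize the two components of $\Alg_0$ exactly. With probability at least $1-\delta$, all likelihood maximizers satisfy
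\[
\Hel^2(\PP_{\hat\theta},\PP_0):=\int\Big(\sqrt{d\PP_{\hat\theta}}-\sqrt{d\PP_0}\Big)^2\lesssim\frac{\log(2\cN_\Theta/\delta)}{N}.
\]
\end{theorem}

For one agent this is the analysis of \citet{foster}. By itself it does not control best responses, which may steer the game to states that are rare under $\PP_0$. The next definition supplies the link.

Fix an averaging scheme, and define the max-player's cost $c^h=(1-r^h)/H$, with realized value $c^{g,h}$. A \emph{cost rule} assigns to every trajectory numbers $u^{g,h}(s)\in[0,1]$ that depend only on its first $g-1$ episodes. We require $u^{g,H+1}=0$, and $u^{g,h}(s)=0$ whenever $n^{g,h}(s)<n_\star$. Set
\begin{equation}\label{eq:loss}
\ell^{g,h}=c^{g,h}+u^{g,h+1}(s^{g,h+1}),\qquad
q^{g,h}(a,b)=\big[c^h+\mathbb T^hu^{g,h+1}\big](s^{g,h},a,b).
\end{equation}
For a cell with $n\ge n_\star$ visits, brackets denote $\alpha_n$-averages over those visits:
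\[
\av{\ell}=\sum\nolimits_i\alpha_{n,i}\ell^{g_i,h},\qquad
\av{q(a,b)}=\sum\nolimits_i\alpha_{n,i}q^{g_i,h}(a,b^{g_i,h}).
\]
Here $a$ is a fixed action, while $b$ runs over the opponent's \emph{realized} actions. Let $\epsilon_n=\sqrt{HA\iota/n}$ and $\sigma_n=\sqrt{2\iota}\,\|\alpha_n\|_2$, so that $\sigma_n\le4\epsilon_n$.

\begin{definition}[Certificate]
The pair $(M,D)$ is certified for the max-player, with constant $C_0$, if for all $(g,h,s)$ with $n=n^{g,h}(s)\ge n_\star$,
\begin{equation}\label{eq:cert}
\av{\ell}-C_0\epsilon_n\ \le\ u^{g,h}(s)\ \le\ \Big(\min\nolimits_a\av{q(a,b)}-\sigma_n\Big)_+.
\end{equation}
\end{definition}

No action probability appears in \eqref{eq:cert}. It is therefore the same event under $\PP_0$ and under $\PP_{\hat\theta}$. The players never need to test it.

\begin{lemma}\label{lem:cert}
Fix an averaging scheme, a cost rule, a game, and any decentralized algorithm. Outside an event of probability $2ASTe^{-\iota}$, if $(M,D)$ is certified for the max-player, then
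\[
V^{\dagger,\hat\nu}-V^{\hat\pi}\lesssim(1+C_0)\sqrt{H^5SA\iota/G}.
\]
\end{lemma}

\subsection{Realizing Fading V-learning}\label{sec:fv}
Two recursions make V-learning deep. Its loss estimates divide by earlier action probabilities, and its values are built from earlier values. We remove them in turn.

\textbf{A bandit algorithm with fading memory.} Consider $n$ rounds with actions $a_t\in[A]$ and observed losses $\ell_t$, and let $\eta=\sqrt{\iota/(An)}$. Each action is charged its last observed loss, which fades linearly with time:
\begin{equation}\label{eq:fade}
y_t(a)=\big(\ell_\tau-3\eta(t-\tau)\big)_+,\qquad
p_t=\mathrm{softmax}\Big(-\eta\sum\nolimits_{t'\le t}y_{t'}\Big).
\end{equation}
Here $\tau<t$ is the last round in which $a$ was played, and $y_t(a)=0$ if there is none. The loss of a rarely played action is charged for many rounds, so waiting time takes the place of an importance weight.

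\begin{lemma}\label{lem:bandit}
Let $(\cF_t)$ be a filtration such that $(a_\tau,\ell_\tau)_{\tau<t}$ and a vector $q_t\in[0,1]^A$ are $\cF_t$-measurable. Suppose that $a_t\sim p_t$ given $\cF_t$, that $\ell_t\in[0,1]$, and that $\E[\ell_t|\cF_t,a_t]=q_t(a_t)$. For any $\iota\ge1\vee\log A$, with probability at least $1-(A+1)e^{-\iota}$,
\[
\sum\nolimits_{t\le n}\ell_t-\min\nolimits_a\sum\nolimits_{t\le n}q_t(a)\le7\sqrt{An\iota}.
\]
\end{lemma}

\textbf{Values stored in actions.} Let $m_1<m_2<\cdots$ list the integers $2^p(H+j)$ with $p\ge0$ and $0\le j<H$. Put $n_k=\sum_{l\le k}(m_l^2+m_l)$, with $n_0=0$. \emph{Stage $k$} of a cell consists of its visits numbered $n_{k-1}+1,\ldots,n_k$. In a stage of size $m=m_k$, \emph{fading V-learning} acts as follows.
\begin{enumerate}
\item During the first $m^2$ visits, the \emph{learning visits}, it runs a fresh copy of \eqref{eq:fade} with $n=m^2$ on the losses $\ell^{g,h}$ of \eqref{eq:loss}. Let $\ell_{\rm av}$ be their mean, and let $x=m\ell_{\rm av}-8\sqrt{A\iota}$.
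\item The last $m$ visits are \emph{writing visits}. On the $j$-th of them it plays action $1$ with probability $\min\{1,(x-j)_+\}$, and action $2$ otherwise.
\end{enumerate}
The cost rule reads these actions back. The number $u^{g,h}(s)$ is the fraction of writing visits with action $1$ in the last stage of $(h,s)$ completed before episode $g$, and is $0$ if there is no such stage. The averaging scheme has $n_\star=n_1$. For $n_k\le n<n_{k+1}$, the vector $\alpha_n$ is uniform on the learning visits of stage $k$.

\begin{proposition}\label{prop:context}
Fading V-learning and V-learning (tuned as in Appendix~\ref{app:V}) each have an averaging scheme in the sense of Definition~\ref{def:scheme} and a cost rule with the following property. In any game and against any opponent algorithm, $(M,D)$ is certified with an absolute constant $C_0$, with probability at least $1-2ASTe^{-\iota}$.
\end{proposition}

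\begin{theorem}\label{thm:real}
There is a transformer with
\[
L=O(1),\qquad M_{\rm a}=2,\qquad d,d'=O(A),\qquad F,R\le(SAT\iota)^{O(1)}
\]
whose induced algorithm equals fading V-learning on every history.
\end{theorem}

\subsection{The Overall ICGP Capability}
\begin{theorem}[Main Theorem]\label{thm:main}
Let both context algorithms be fading V-learning, and let $\Theta_\pm$ be transformer classes with the sizes in Theorem~\ref{thm:real}. For every prior $\Lambda$, with probability at least $1-\delta$, all likelihood maximizers satisfy
\[
\E_{\hat\theta}[\gap]\lesssim\sqrt{\frac{H^5S(A\vee B)\log(SABT)}{G}}
+\frac{H\big((A\vee B)^2\log(SABTN)+\log(1/\delta)\big)}{N}.
\]
\end{theorem}

The statistical part of the improvement does not depend on changing the context algorithm.

\begin{theorem}\label{thm:V}
Let both context algorithms be V-learning, with its usual output rule. Let $\Theta_\pm$ be any classes that realize it, under any embedding, such as those of \citet{shi} under their division assumption. Train without augmentation. With probability at least $1-\delta$, all likelihood maximizers satisfy
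\[
\E_{\hat\theta}[\gap]\lesssim\sqrt{\frac{H^5S(A\vee B)\log(SABT)}{G}}+\frac{H\log(2\cN_\Theta/\delta)}{N}.
\]
\end{theorem}

\textbf{Proof Sketch.} Let $\mathcal B$ be the event that some player is not certified. Proposition~\ref{prop:context} gives $\PP_0(\mathcal B)\le1/T$. A rare event transfers at the cost of the \emph{squared} Hellinger distance:
\begin{equation}\label{eq:transfer}
\PP_{\hat\theta}(\mathcal B)\le2\PP_0(\mathcal B)+2\Hel^2(\PP_{\hat\theta},\PP_0).
\end{equation}
On $\mathcal B$ the gap is at most $H$. Off $\mathcal B$, we apply Lemma~\ref{lem:cert} directly to the trained transformers. Their policies are never compared with those of $\Alg_0$ state by state, which is why no augmentation is needed. Appendix~\ref{app:overall} gives the details and proves the following converse.

\begin{proposition}\label{prop:lower}
Fix any $G,H,N$, any context algorithm, any averaging scheme, and any transformer classes with the embedding of Section~\ref{sec:setup}. There is a prior such that, with probability at least $1/2$, some pair of likelihood maximizers has $\E_{\hat\theta}[\gap]\ge H/(4N)$.
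\end{proposition}

\section{Learning in General-sum Games}
Now let there be $K$ players. Player $j$ has $A_j\ge2$ actions and her own reward in $[0,1]$. She observes only the states, her actions and her rewards, and she trains her own transformer. Let $V_j$ denote her value, and let $\hat\pi$ run all the output policies with shared indices. The policy $\hat\pi$ is an $\varepsilon$-approximate \emph{coarse correlated equilibrium} if $V_j^{\dagger,\hat\pi_{-j}}-V_j^{\hat\pi}\le\varepsilon$ for every $j$.

\begin{theorem}\label{thm:cce}
Put $A=\max_jA_j$ and $\iota=\log(8ST^2\sum_jA_j)$. Let every context algorithm be fading V-learning, with classes as in Theorem~\ref{thm:real}. With probability at least $1-\delta$, all likelihood maximizers satisfy
\[
\E_{\hat\theta}\Big[\max_j\big(V_j^{\dagger,\hat\pi_{-j}}-V_j^{\hat\pi}\big)_+\Big]
\lesssim\sqrt{\frac{H^5SA\iota}{G}}+\frac HN\sum_{j\le K}\Big(A_j^2\log(KSATN)+\log\frac1\delta\Big).
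\]
\end{theorem}

\section{Conclusions}
Decentralized in-context equilibrium learning is possible with a transformer whose size depends only on the player's own number of actions. Ordinary play suffices as pre-training data. For fixed action sets, the pre-training error of maximum likelihood is of order $H/N$ up to logarithms, and this order is attained in the worst case.

\appendix
\section{An Overview of the Appendix}
Appendix~\ref{app:disc} discusses earlier work and limitations. Appendix~\ref{app:pre} proves Theorem~\ref{thm:pre} and Lemma~\ref{lem:cert}. Appendix~\ref{app:context} analyzes the context algorithms, and Appendix~\ref{app:real} builds the transformer. Appendix~\ref{app:overall} proves the overall upper and lower bounds, using the covering bound of Appendix~\ref{app:cover}.

Martingale arguments at a cell are indexed by the visit number. If play ends before a given visit, we append dummy rounds with zero losses. We repeatedly use the following form of the Azuma--Hoeffding inequality. If $X_i\in[0,2]$ is an adapted sequence with conditional means $\bar X_i$, then for either sign,
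\begin{equation}\label{eq:azuma}
\PP\Big(\pm\sum\nolimits_{i\le n}\alpha_{n,i}(X_i-\bar X_i)>\sigma_n\Big)\le e^{-\iota}.
\end{equation}

\section{Additional Discussions}\label{app:disc}
\subsection{Related Works}
\textbf{In-context Learning.} The closest works are \citet{shi} and \citet{lin}, whose framework we use. \citet{mohri} and \citet{park} study regret minimization by attention models that observe the opponent's actions or full loss vectors. Writing a transformer as a short program follows \citet{weiss}. Storing intermediate results in outputs is familiar from chain-of-thought constructions \citep{ms} and from policies with external memory \citep{pesh}. Here the stored symbols are actual moves in the game, and their cost is included in the bound.

\textbf{Imitation Learning.} Theorem~\ref{thm:pre} combines classical likelihood analysis \citep{wong}, applied to trajectories as in \citet{foster}, with the cut-and-paste identity of \citet{bjks} and the multi-party inequality of \citet{jayram}. When the demonstrator is a fixed equilibrium policy, a cloned policy can be exploitable unless the data have good coverage \citep{tang,frei,berg}. This does not conflict with our result. Our demonstrator is an optimistic learner, and the certificate assigns the most optimistic cost to every cell that has not been explored.

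\textbf{Bandits and Multi-agent RL.} V-learning and its output rule are due to \citet{bai20} and \citet{jin}. Steps 1--3 in the proof of Lemma~\ref{lem:cert} follow their analysis. What we add is a hypothesis that depends only on $(M,D)$. Slowly growing stages come from \citet{zhang}, and \citet{mao} used them in V-learning.

The rule \eqref{eq:fade} draws on geometric resampling \citep{nb}, which estimates an inverse probability by a simulated waiting time, and on the downward bias of implicit exploration \citep{neu}. \citet{wei} use last observed losses as predictions inside an importance-weighted method. \citet{zm} avoid importance weights, but their update is still a recursion on the action probabilities. We are not aware of an earlier analysis of \eqref{eq:fade}.

\subsection{Limitations and Future Works}
We do not improve the first term of \eqref{eq:old}. Like \citet{shi}, we assume exact real arithmetic and global maximization of the likelihood. The constant-depth result concerns fading V-learning, and we make no such claim for the original algorithm. Proposition~\ref{prop:lower} concerns the worst likelihood maximizer. It does not rule out better training procedures, and it leaves the optimal dependence on $A$ open.

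\section{Proofs for the Supervised Pre-training Guarantees}\label{app:pre}
\subsection{Proof of Theorem~\ref{thm:pre}}
We prove the statement for $K$ players: with probability at least $1-\delta$,
\begin{equation}\label{eq:helK}
\Hel^2(\PP_{\hat\theta},\PP_0)\le\frac8N\sum\nolimits_{j\le K}\log(eK\cN_j/\delta).
\end{equation}
Let $\lambda$ be the measure on $(M,D)$ formed from the prior, the transition probabilities, and counting measure on actions. The density of a decentralized algorithm with respect to $\lambda$ has one factor per player, namely the product of the probabilities of her $T$ actions. For $J\subseteq[K]$, let $v_J\in L^2(\lambda)$ be the square root of the density when the players in $J$ use their trained models and the others use $\Alg_0$. These are unit vectors. Put $\phi(J)=\|v_J-v_\emptyset\|^2$.

\textbf{Step 1: One player.} Fix player $j$, with $A$ actions. Let $f_\theta$ be her factor under $\theta$, and let $f_0$ be her factor under $\Alg_0$. For each $\tilde\theta$ in her cover, set
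\[
\bar f=\prod\nolimits_t\big(\Alg_{\tilde\theta}(a^t|\cdot)+\rho\big),\qquad \bar Z=\bar f/f_0.
\]
By Markov's inequality and a union bound, with probability at least $1-\delta/K$, every element of the cover satisfies
\begin{equation}\label{eq:markov}
\prod\nolimits_{i\le N}\sqrt{\bar Z(D_i)}\le\frac{K\cN_j}{\delta}\Big(\E_0\sqrt{\bar Z}\Big)^N.
\end{equation}
Take the element that covers a maximizer $\hat\theta$, and let $Z=f_{\hat\theta}/f_0$. Then $f_{\hat\theta}\le\bar f$. Realizability gives $\prod_iZ(D_i)\ge1$, so the left side of \eqref{eq:markov} is at least $1$. Hence
\[
1-\E_0\sqrt{\bar Z}\le-\log\E_0\sqrt{\bar Z}\le\log(K\cN_j/\delta)/N.
\]
Each factor of $\bar f$ sums to $1+A\rho$ over the action. Summing out the trajectory from the last step to the first gives $\E_0[\bar Z-Z]\le(1+A\rho)^T-1\le N^{-2}$. Since $\sqrt{\bar Z}\le\sqrt Z+\sqrt{\bar Z-Z}$, Jensen's inequality yields
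\[
\phi(\{j\})=2\big(1-\E_0\sqrt Z\big)\le2\log(eK\cN_j/\delta)/N.
\]

\textbf{Step 2: All players.} We include the argument of \citet{jayram}. For disjoint $J,J'$, the product form gives $v_Jv_{J'}=v_{J\cup J'}v_\emptyset$ pointwise, so $\|v_J-v_{J'}\|^2=\phi(J\cup J')$. Any vectors satisfy $\sum_{i<i'}\|x_i-x_{i'}\|^2\le k\sum_{i\le k}\|x_i\|^2$. Thus disjoint sets $J_1,\ldots,J_k$ satisfy
\[
\sum\nolimits_{i<i'}\phi(J_i\cup J_{i'})\le k\sum\nolimits_i\phi(J_i).
\]
For even $k$, a uniform perfect matching contains each pair with probability $1/(k-1)$. So the sets can be merged in pairs while multiplying $\sum_i\phi(J_i)$ by at most $k/(k-1)$. Start from the singletons, padded with empty sets until their number is a power of two, and merge repeatedly. As $\prod_{l\ge1}(1-2^{-l})^{-1}<4$, we get $\phi([K])\le4\sum_j\phi(\{j\})$. This proves \eqref{eq:helK}.\qed

\subsection{Proof of Lemma~\ref{lem:cert}}
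Define upper estimates by $\bar u^{g,H+1}=0$ and, with $n=n^{g,h}(s)$,
\[
\bar u^{g,h}(s)=\begin{cases}1,&n<n_\star,\\ \min\{1,\av{\bar\ell}+\sigma_n\},&n\ge n_\star.\end{cases}
\]
Here $\bar\ell$ and $\bar q$ are given by \eqref{eq:loss} with $\bar u$ in place of $u$. Like $u^{g,h}$, the function $\bar u^{g,h}$ depends only on episodes before $g$. Inside brackets, an argument $\mu$ or $\nu$ means the expectation over $\mu^{g_i,h}$ or $\nu^{g_i,h}$.

There are at most $ST$ triples $(h,s,n)$. By \eqref{eq:azuma}, outside an event of probability $(A+1)STe^{-\iota}$, all of them and all $a$ satisfy
\begin{equation}\label{eq:good}
\av{q(a,b)}\le\av{q(a,\nu)}+\sigma_n,\qquad\av{\bar q(\mu,\nu)}\le\av{\bar\ell}+\sigma_n.
\end{equation}
This uses only that the actions were drawn independently from $\mu^t$ and $\nu^t$. Fix a trajectory satisfying \eqref{eq:cert} and \eqref{eq:good}.

\textbf{Step 1: Best responses.} Suppose that $\hat\nu$ enters step $h$ in state $s$ with index $g$. We claim that the max-player's expected remaining cost is at least $u^{g,h}(s)$, even if she knows all indices drawn so far. If $n<n_\star$, then $u^{g,h}(s)=0$ and the claim is clear. Otherwise her action $a$ is independent of the fresh index and of the opponent's action. By backward induction on $h$, her expected remaining cost after choosing $a$ is at least $\av{q(a,\nu)}$. This number is nonnegative and, by \eqref{eq:good}, at least $\av{q(a,b)}-\sigma_n$. The upper bound in \eqref{eq:cert} proves the claim.

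\textbf{Step 2: The joint policy.} The expected remaining cost of $\hat\pi$ from $(g,h,s)$ is at most $\bar u^{g,h}(s)$. Indeed, it never exceeds $1$. If $n\ge n_\star$, backward induction bounds it by $\av{\bar q(\mu,\nu)}\le\av{\bar\ell}+\sigma_n$.

\textbf{Step 3: The difference.} Put $\Delta^{g,h}=\big(\bar u^{g,h}(s^{g,h})-u^{g,h}(s^{g,h})\big)_+\le1$. Steps 1 and 2 give
\[
V^{\dagger,\hat\nu}-V^{\hat\pi}\le\frac HG\sum\nolimits_g\Delta^{g,1}.
\]
If $n=n^{g,h}(s^{g,h})\ge n_\star$, the lower bound in \eqref{eq:cert} gives
\[
\Delta^{g,h}\le\sum\nolimits_i\alpha_{n,i}\Delta^{g_i,h+1}+(C_0+4)\epsilon_n.
\]
Sum over $g$. At a fixed step each pair $(s,n)$ occurs at most once. So at most $Sn_\star$ episodes have $n<n_\star$, and each $\Delta^{g,h+1}$ receives total weight at most $1+7/H$. By Cauchy--Schwarz, the terms $\epsilon_n$ sum to at most $2\sqrt{HSAG\iota}$. Hence
\[
\sum\nolimits_g\Delta^{g,h}\le2H^2S+(1+7/H)\sum\nolimits_g\Delta^{g,h+1}+2(C_0+4)\sqrt{HSAG\iota}.
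\]
Unrolling from $\Delta^{g,H+1}=0$ yields
\[
V^{\dagger,\hat\nu}-V^{\hat\pi}\lesssim H^4S/G+(1+C_0)\sqrt{H^5SA\iota/G}.
\]
The left side is also at most $H$, and $\min\{H,H^4S/G\}\le\sqrt{H^5S/G}$.\qed

\section{Proofs for the Context Algorithms}\label{app:context}
\subsection{Proof of Lemma~\ref{lem:bandit}}
If $3\eta\ge1$, then $n\le3\sqrt{An\iota}$ and there is nothing to prove. Assume $3\eta<1$. Let $x_t$ be $y_t$ with coordinate $a_t$ replaced by $\ell_t$. Then $x_t,y_t\in[0,1]^A$ and, coordinatewise,
\[
y_1=0,\qquad y_{t+1}=(x_t-3\eta)_+.
\]

\textbf{Step 1: The learner's loss.} We have $\|y_{t+1}\|_1\ge\|y_t\|_1+\ell_t-y_t(a_t)-3\eta A$ and $\|y_{n+1}\|_1\le\min\{A,n\}\le\sqrt{An}$. Sum over $t$ and apply Azuma--Hoeffding to $y_t(a_t)$. With probability at least $1-e^{-\iota}$,
\begin{equation}\label{eq:b1}
\sum\nolimits_t\ell_t\le\sum\nolimits_tp_t^\top y_t+3\eta An+\sqrt{An}+\sqrt{n\iota/2}.
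\end{equation}

\textbf{Step 2: Exponential weights.} The vector $y_t$ is known before round $t$, so a be-the-leader argument applies \citep{kv}. Let $W_t=\sum_a\exp(-\eta\sum_{t'\le t}y_{t'}(a))$. By Jensen's inequality,
\[
W_{t-1}/W_t=\sum\nolimits_ap_t(a)e^{\eta y_t(a)}\ge e^{\eta p_t^\top y_t}.
\]
Multiplying over $t$ gives, for every $a$,
\begin{equation}\label{eq:b2}
\sum\nolimits_tp_t^\top y_t\le\sum\nolimits_ty_t(a)+(\log A)/\eta.
\end{equation}

\textbf{Step 3: No action is overcharged.} Fix $a$, and let $p_t,x_t,y_t,q_t$ now denote the $a$-th coordinates. Put $w_t=p_t+\eta$ and $\xi_t=(y_t-x_t)/w_t$. Since $p_{t+1}\ge e^{-\eta}p_t$, we have $w_{t+1}\ge(1-\eta)w_t$. Since $x_t\le1$, we have $y_{t+1}\le(1-3\eta)x_t$. Therefore
\[
\frac{x_t}{w_t}\ge\frac{1-\eta}{1-3\eta}\cdot\frac{y_{t+1}}{w_{t+1}}\ge(1+2\eta)\frac{y_{t+1}}{w_{t+1}}.
\]
Summing and using $y_1=0$ gives the pathwise inequality
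\begin{equation}\label{eq:path}
\sum\nolimits_{t\le n}\xi_t\le-2\eta\sum\nolimits_{t\le n}y_t/w_t.
\end{equation}
Write $\E_t=\E[\cdot|\cF_t]$. As $\xi_t=\one\{a_t=a\}(y_t-\ell_t)/w_t$ and $(y_t-\ell_t)^2\le y_t+\ell_t$,
\[
\E_t\xi_t=(y_t-q_t)-\eta\,\frac{y_t-q_t}{w_t},\qquad
\E_t\xi_t^2\le\frac{y_t+q_t}{w_t},\qquad|\eta\xi_t|\le1.
\]
The inequality $e^z\le1+z+z^2$ for $|z|\le1$ shows that $\exp\sum_t(\eta\E_t\xi_t-\eta\xi_t-\eta^2\E_t\xi_t^2)$ has mean at most $1$. So, with probability at least $1-e^{-\iota}$,
\[
\sum\nolimits_t\E_t\xi_t\le\sum\nolimits_t\xi_t+\eta\sum\nolimits_t\E_t\xi_t^2+\iota/\eta.
\]
Together with \eqref{eq:path}, this gives
\begin{equation}\label{eq:b3}
\sum_t(y_t-q_t)\le\eta\sum_t\frac{-2y_t+(y_t+q_t)+(y_t-q_t)}{w_t}+\frac\iota\eta=\frac\iota\eta.
\end{equation}

Take a union bound over $a$ and add \eqref{eq:b1}, \eqref{eq:b2} and \eqref{eq:b3}. The regret is at most $3\eta An+2\iota/\eta+\sqrt{An}+\sqrt{n\iota/2}\le7\sqrt{An\iota}$.\qed

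\subsection{Proof of Proposition~\ref{prop:context} for Fading V-learning}
\textbf{The scheme.} We have $m_1=H$ and $1+\frac1{2H}\le m_{k+1}/m_k\le1+\frac1H$. Thus $n_\star=H^2+H\le2H^2$. Writing visits have weight zero. A learning visit of stage $k$ has total weight
\[
(m_{k+1}^2+m_{k+1})/m_k^2\le(1+1/H)^3\le1+7/H.
\]
The squares $m_k^2$ grow by a factor of at least $1+1/H$, so $n_{k+1}\le2(H+1)m_{k+1}^2\le16Hm_k^2$. For $n_k\le n<n_{k+1}$ this gives $\|\alpha_n\|_2^2=m_k^{-2}\le16H/n$.

\textbf{The stored value.} Consider a completed stage of size $m$. Its $j$-th writing action is $2$ if $j\ge x$, and is $1$ if $j\le x-1$. So the stored value $u$ is at most $x_+/m\le\ell_{\rm av}$. Backward induction on $h$ now shows that $u^{g,h}$, $\ell^{g,h}$ and $q^{g,h}$ lie in $[0,(H-h+1)/H]$. In particular $x\le m$, so action $1$ is written at least $x-2$ times. Hence
\begin{equation}\label{eq:stored}
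\ell_{\rm av}-10\sqrt{A\iota}/m\le u\le\big(\ell_{\rm av}-8\sqrt{A\iota}/m\big)_+.
\end{equation}

\textbf{The certificate.} While this value is in use, $\av\ell=\ell_{\rm av}$ and $\sqrt{A\iota}/m\le4\epsilon_n$. This gives the lower bound in \eqref{eq:cert} with $C_0=40$.

For the upper bound, apply Lemma~\ref{lem:bandit} to the learning visits. Let the filtration at a visit contain the past and the opponent's simultaneous action. This is allowed because the two actions are conditionally independent. The function $u^{g,h+1}$ is fixed before episode $g$, so the mean loss vector is $q^{g,h}(\cdot,b^{g,h})$. Except with probability $(A+1)e^{-\iota}$,
\[
\ell_{\rm av}\le\min\nolimits_a\av{q(a,b)}+7\sqrt{A\iota}/m.
\]
Since $\sigma_n=\sqrt{2\iota}/m\le\sqrt{A\iota}/m$, the upper bound in \eqref{eq:cert} follows from \eqref{eq:stored}. A union bound over $SH$ cells and at most $G$ stages per cell completes the proof.\qed

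\subsection{Proof of Proposition~\ref{prop:context} for V-learning}\label{app:V}
Let $\gamma_n=(H+1)/(H+n)$, $n_\star=1$ and $\alpha_{n,i}=\gamma_i\prod_{i<j\le n}(1-\gamma_j)$. These are probability vectors. By \citet[Lemma 4.1]{jinq},
\[
\sum_{n\ge i}\alpha_{n,i}=1+\frac1H,\qquad\|\alpha_n\|_2^2\le\frac{2H}n,\qquad\frac1{\sqrt n}\le\sum_i\frac{\alpha_{n,i}}{\sqrt i}\le\frac2{\sqrt n}.
\]
So they form an averaging scheme, and Definition~\ref{def:scheme} gives the usual output rule.

V-learning starts from $V^h=H-h+1$. On the $n$-th visit to $(h,s)$ it sets
\[
\tilde V^h(s)\gets(1-\gamma_n)\tilde V^h(s)+\gamma_n\big(r+V^{h+1}(s')+c_0H\epsilon_n\big),\qquad V^h(s)\gets\min\{H-h+1,\tilde V^h(s)\},
\]
where $c_0$ is a large absolute constant. These updates involve no action probabilities and make sense on every trajectory. Take $u^{g,h}=(H-h+1-V^h)/H$, with $V^h$ as it stands before episode $g$. This is a cost rule, and unrolling the update gives
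\begin{equation}\label{eq:Vu}
u^{g,h}(s)=\Big(\av\ell-c_0\sum\nolimits_i\alpha_{n,i}\epsilon_i\Big)_+,\qquad\epsilon_n\le\sum\nolimits_i\alpha_{n,i}\epsilon_i\le2\epsilon_n.
\end{equation}
The lower bound in \eqref{eq:cert} thus holds with $C_0=2c_0$.

Each cell chooses actions by a bandit subroutine that receives the losses $\ell^{g,h}+(h-1)/H\in[0,1]$. We use the following guarantee of that subroutine \citep[Assumption 1, verified there for FTRL]{jin}. For each $n$ and $\delta'$, with probability at least $1-\delta'$, its distributions $\mu_i$ and the adversary's mean loss vectors $l_i$ satisfy
\[
\max\nolimits_a\sum\nolimits_i\alpha_{n,i}\big(\mu_i^\top l_i-l_i(a)\big)\lesssim\sqrt{HA\log(A/\delta')/n}.
\]
Take $\delta'=e^{-\iota}$ and use \eqref{eq:azuma} for the first and last inequalities below. Except with probability $(A+2)STe^{-\iota}\le2ASTe^{-\iota}$, all $(h,s,n,a)$ satisfy
\[
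\av\ell\le\av{q(\mu,\nu)}+\sigma_n\le\av{q(a,\nu)}+C\epsilon_n+\sigma_n\le\av{q(a,b)}+C\epsilon_n+2\sigma_n,
\]
where $C$ is absolute and does not depend on $c_0$. For $c_0\ge C+12$, \eqref{eq:Vu} gives the upper bound in \eqref{eq:cert}.\qed

\section{Proofs for Realizing Fading V-learning}\label{app:real}
\subsection{Basic Instructions}
A \emph{register} is a block of at most $A$ token coordinates. Each instruction below writes into a fresh register, which is initially zero. Subscripts indicate tokens.

\begin{lemma}\label{lem:instr}
Suppose that there are at most $2T$ tokens, and that all registers and coefficients are bounded by $\Gamma\ge1$. Each of the following is computed exactly by $O(1)$ unclipped layers with two heads, hidden width $O(A)$, $O(1)$ extra registers and norm $(AT\Gamma)^{O(1)}$.
\begin{enumerate}
\item At each token, an affine map of $O(1)$ registers, or the ReLU or softmax of a register.
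\item At each token $i$, the product $x_iz_i$ of a scalar register and any register, or the number $1/i$.
\item The filtered sum $\sum_{j\le i}\one\{\beta_{ij}\ge0\}z_j$. Here $\beta_{ij}$ is a polynomial of bounded degree in $O(1)$ scalar registers of tokens $i$ and $j$, and it takes no value in $(-1,0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Unused heads and MLPs get zero weights. Item 1 needs one MLP, by the constant coordinate and the identity $x=x_+-(-x)_+$.

For a product, use two heads with scores $\pm ix_j-2T\Gamma(i-j)$ and values $\pm z_j$. The scores are bilinear in the two tokens and nonpositive for $j<i$. The output is $\frac1i\big((ix_i)_+-(-ix_i)_+\big)z_i=x_iz_i$. A head with score $1-(i-j)$ and value $1$ outputs $1/i$.

For item 3, use scores $i(\beta_{ij}+1)$ and $i\beta_{ij}$, with values $z_j$ and $-z_j$. Each score is a sum of $O(1)$ products of a monomial in token $i$ and a monomial in token $j$. It is therefore bilinear once item 2 has computed these monomials. Finally, $(\beta+1)_+-\beta_+=\one\{\beta\ge0\}$ for $\beta\notin(-1,0)$.
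\end{proof}

A filter can thus be one inequality between integer expressions. It can also be a conjunction of $O(1)$ integer equalities, by taking $\beta$ to be minus the sum of squared differences. The filter $j=i-1$ copies registers from the previous token. Within a token, item 1 computes indicators of integer inequalities.

\subsection{Proof of Theorem~\ref{thm:real}: The Realization Construction}
We give a program with a constant number of instructions.

\textbf{Step 1: Tabulate the stages.} Token $i$ represents the integer $\tilde m_i=H+i-1$. The softmax of $(0,(i-1)\log2)$ gives $w_i=1/(1+2^{i-1})$. The number
\[
(i+1)w_j-1=\frac{i-2^{j-1}}{1+2^{j-1}}
\]
is zero if $i=2^{j-1}$, and otherwise has absolute value at least $1/(i+2)$. Summing the value $1$ with filter $\beta_{ij}=-(i+2)^2((i+1)w_j-1)^2$ therefore gives the indicator $o_i$ that $i$ is a power of two. Next compute
\begin{align*}
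P_i&=1+\sum\nolimits_{j\le i}\one\{2jH\le\tilde m_i\}\,j\,o_j,&
f_i&=\sum\nolimits_{j\le i}\one\{P_i\tilde m_j=\tilde m_i\},\\
E_i&=\sum\nolimits_{j\le i}f_j(\tilde m_j^2+\tilde m_j),&
E_i^-&=E_i-f_i(\tilde m_i^2+\tilde m_i).
\end{align*}
In the sums for $o_i$, $P_i$ and $f_i$, the filter itself implies $j\le i$, so the causal mask removes nothing. If $2^pH\le\tilde m_i<2^{p+1}H$, then $P_i=2^p$. Hence $f_i$ indicates whether $\tilde m_i$ is one of the stage sizes. The token that represents $m_k$ has $(E_i^-,E_i)=(n_{k-1},n_k)$. At all other tokens $E_i^-=E_i$.

From now on, each register is meant for tokens of one parity. We multiply it by the indicator of that parity, and include the parity in equality filters. Integer registers then remain integers at all tokens.

\textbf{Step 2: Locate the current visit.} At a state token $i$, count the state tokens so far with the same $(h,s)$, including token $i$. Call the count $n$, and let $k$ be the stage of visit $n$. The identity
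\[
\one\{E_j^-<n\le E_j\}=\one\{n-E_j^--1\ge0\}-\one\{n-E_j-1\ge0\}
\]
lets two filtered sums retrieve $(m,\underline n,\overline n)=(m_k,n_{k-1},n_k)$. The required token, $m_k-H+1$, is visible. For $k=1$ it is token $1$, and for $k\ge2$ we have $m_k\le2m_{k-1}\le n_{k-1}<n\le i$.

If $\underline n=0$, then $1/m$ is the constant $1/H$. Otherwise $m\le i$, and we retrieve $1/m$ from token $j=m$, which holds $1/j$. Now compute the offset $\tau=n-\underline n$, the learning flag $\lambda=\one\{\tau\le m^2\}$, and $\eta=\sqrt{\iota/A}\cdot(1/m)$. The key $\chi=(h,s,\underline n)$ identifies the cell and the stage. Each action token copies all these registers from its state token.

\textbf{Step 3: Read the stored value.} At a state token, sum $e_a(1)\cdot(1/m)$ over the action tokens that have the same cell, have $\lambda=0$, and whose $\overline n$ equals the current $\underline n$. Here $a$ and $m$ belong to the summed token. These tokens are the writing visits of the previous stage, so the sum is $u=u^{g,h}(s^{g,h})$. In the first stage the sum is empty and equals $0$.

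\textbf{Step 4: Compute the losses.} State token $2t+1$ copies the data of action token $2t$ into primed registers. We call it the \emph{closing token} of time $t$. It computes
\[
\ell'=(1-r')/H+\one\{h'<H\}\,u,
\]
which is the loss \eqref{eq:loss} of time $t$. Every state token sees the closing tokens of all earlier times. Token $1$ has $h'=0$, so its primed key matches no cell.

\textbf{Step 5: Compute the fading memory.} At a closing token, let $z'=\ell'+3\eta'\tau'$. Count the closing tokens so far with the same $(\chi',a')$; the integer $a'$ is linear in $e_{a'}$. Retrieve $z'$ from the closing token with the same $(\chi',a')$ whose count is smaller by one, and call it $z''$. If there is no such token, then $z''=0$. Form the vector $(z'-z'')e_{a'}$.

At a state token, let $Z$ be the sum of these vectors over the closing tokens whose $\chi'$ equals the current $\chi$. The sum telescopes in each coordinate. So $Z(a)$ is the value of $z'$ at the last play of $a$ in this stage, or $0$ if there was none. At a learning visit, all earlier visits of the stage are learning visits. Hence $y=(Z-3\eta\tau\one)_+$ is exactly the vector $y_\tau$ of \eqref{eq:fade}.

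\textbf{Step 6: Output the policy.} Let $Y$ be the sum of $y$ over the state tokens with the current key, including the current token. Let $p=\mathrm{softmax}(-\eta Y)$. At a learning visit, $p$ is the distribution in \eqref{eq:fade}.

Let $\Sigma$ be the sum of $\ell'$ over the closing tokens with $\chi'=\chi$ and $\lambda'=1$. Put
\[
\zeta=\Sigma\cdot(1/m)-8\sqrt{A\iota}-(\tau-m^2),\qquad\omega=\zeta_+-(\zeta-1)_+.
\]
At a writing visit, $\Sigma=m^2\ell_{\rm av}$, so $\omega$ is the prescribed probability of action $1$. Write
\[
\lambda p+(1-\lambda)\big(\omega e_1+(1-\omega)e_2\big)
\]
into the output register. This is a probability vector, so the final projection leaves it unchanged.

\textbf{Size.} The program has $O(1)$ instructions and registers. Hence $L=O(1)$, $M_{\rm a}=2$ and $d,d'=O(A)$. Each instruction enlarges the bound on the registers at most polynomially. So all weights and all token norms are at most $(SAT\iota)^{O(1)}$ on every history. Choosing $R$ above this bound makes the clipping inactive.\qed

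\section{Proofs for the Overall Performance}\label{app:overall}
\begin{proof}[Proof of Theorems~\ref{thm:main}, \ref{thm:V} and \ref{thm:cce}]
We treat $K$ players. The zero-sum case is $K=2$ with rewards $r$ and $1-r$. For player $j$, regard the other players as one opponent whose action is their tuple of actions. The proofs of Lemma~\ref{lem:cert} and Proposition~\ref{prop:context} use only that this tuple is conditionally independent of her action given the past. They do not use the opponent's rewards, observations or number of actions. Both results therefore apply to each player.

Let $\mathcal B$ be the event that some player is not certified. By the choice of $\iota$, $\sum_j2A_jSTe^{-\iota}\le1/T$, so $\PP_0(\mathcal B)\le1/T$. The triangle inequality in $L^2$ gives
\[
\sqrt{\PP_{\hat\theta}(\mathcal B)}\le\sqrt{\PP_0(\mathcal B)}+\Hel(\PP_{\hat\theta},\PP_0),
\]
which implies \eqref{eq:transfer}.

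Condition on the training data, and let $X=\max_j(V_j^{\dagger,\hat\pi_{-j}}-V_j^{\hat\pi})_+\le H$. Apply Lemma~\ref{lem:cert} to the trained algorithms, with the cost rules of the context algorithm. Outside $\mathcal B$ and a further event of $\PP_{\hat\theta}$-probability at most $1/T$, we have $X\lesssim\sqrt{H^5S\iota\max_jA_j/G}$. Hence
\[
\E_{\hat\theta}X\lesssim\sqrt{\frac{H^5S\iota\max_jA_j}{G}}+\frac HT+H\cdot\Hel^2(\PP_{\hat\theta},\PP_0).
\]
The first term absorbs $H/T=1/G$, and \eqref{eq:helK} bounds the last term. In a zero-sum game,
\[
\gap=(V^{\dagger,\hat\nu}-V^{\hat\pi})+(V^{\hat\pi}-V^{\hat\mu,\dagger})\le2X.
\]
This proves Theorem~\ref{thm:V}. For the other two theorems, Theorem~\ref{thm:real} gives realizability, and Lemma~\ref{lem:cover} gives $\log\cN_j\lesssim A_j^2\log(SA_jTN\iota)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Consider three games in which the state never changes. Their rewards are $\frac12$ in $M_0$, $\one\{a=1\}$ in $M_1$, and $\one\{a\ne1\}$ in $M_2$. Give $M_1$ and $M_2$ prior mass $1/(4N)$ each, and give the rest to $M_0$. With probability $(1-\frac1{2N})^N\ge\frac12$, all training games are $M_0$. Assume this event. Let $\theta$ be a likelihood maximizer for the max-player, which exists by compactness, and fix any maximizer for the min-player.

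Let $\mathbf U$ be the reflection that negates the reward coordinate. Define $\theta'$ by the following replacement in every layer and head:
\[
(\mathbf Q,\mathbf K,\mathbf V,\mathbf W_1,\mathbf W_2)\mapsto(\mathbf{QU},\mathbf{KU},\mathbf{UVU},\mathbf W_1\mathbf U,\mathbf U\mathbf W_2).
\]
Norms are unchanged, so $\theta'\in\Theta_+$. Clipping commutes with $\mathbf U$, so $\TF_{\theta'}(\mathbf{UH})=\mathbf U\,\TF_\theta(\mathbf H)$ for every token matrix $\mathbf H$. The output coordinates are fixed by $\mathbf U$. Thus $\theta'$ responds to rewards $r$ exactly as $\theta$ responds to rewards $1-r$. The two agree on the training data, so $\theta'$ is also a maximizer.

For $i=1,2$, let $p_i$ be the expected fraction of steps at which $\hat\mu$ plays action $1$ after $\theta$ is run in $M_i$. The min-player has no effect on this number. The expected gaps of $\theta$ in $M_1$ and $M_2$ are $H(1-p_1)$ and $Hp_2$. Those of $\theta'$ are $H(1-p_2)$ and $Hp_1$. These four numbers sum to $2H$. So one of $\theta,\theta'$ has expected gap at least $H/(4N)$ under the prior.
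\end{proof}

\section{Discussions on the Covering Number}\label{app:cover}
The following bound is a version of those in \citet{bai23}, \citet{lin} and \citet{shi}. Because we cover probabilities rather than their logarithms, no mixing with the uniform policy is needed.

\begin{lemma}\label{lem:cover}
For $\rho\le1$, the algorithms induced by a transformer class have a uniform $\rho$-cover whose size has logarithm $O\big(L^2d(M_{\rm a}d+d')\log(2M_{\rm a}FR/\rho)\big)$.
\end{lemma}
\begin{proof}
There are at most $(2d')^L$ choices of hidden widths and activations. Fix one. Measure token sequences by their largest Euclidean token norm, and parameters by their largest operator norm. ReLU, softmax, clipping and projection onto the simplex are $1$-Lipschitz, and softmax outputs have norm at most $1$. All other operations in a layer are averages, sums over heads, and products of boundedly many factors. On tokens of norm at most $R$, one layer is therefore $\Gamma$-Lipschitz in its input and in its parameters, with $\Gamma=(2M_{\rm a}FR)^{O(1)}$. By induction over the layers, the induced probabilities are $L\Gamma^L$-Lipschitz in the parameters.

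The parameters lie in a ball of radius $F$ in a normed space of dimension $P\le L(3M_{\rm a}d^2+2dd')$. By the volume argument, any subset of this ball contains an $\epsilon$-net of size at most $(1+2F/\epsilon)^P$. Take $\epsilon=\rho/(L\Gamma^L)$.
\end{proof}

\end{document}
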